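# The Invariant Density of Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of experiments that a learner comes to predict permanently and correctly depends on how the experiments are described. The invariant density of a class of recursive functions is defined as the density that can be guaranteed under every lossless computable redescription. It is shown that its possible values are exactly the reals in $[0,1/2]$ together with $1$, and that the value $1$ characterizes behaviorally correct identification. For classes of $\{0,1\}$-valued functions, one fixed redescription is always the hardest. Some classes of invariant density $1/2$ cannot be identified by any finite team of learners. Finally, if correct predictions need not be retained, the scale for $\{0,1\}$-valued functions becomes discrete, and a class of invariant density $0$ may have value $1/2$.

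## 1 Introduction

It is often said that science approaches the truth even if it never arrives. A standard objection is that closeness to the truth depends on language. Miller (1974, 1975) showed that translating two false theories into an equivalent vocabulary can reverse the verdict on which is more accurate.

Fulk and Jain (1994) took up a related objection, due to Belnap, within inductive inference. Their criterion $\mathbf{Ap}$ requires successive conjectures to be correct on a growing sequence of sets of experiments. It uses no measure on experiments, and one machine meets it for all recursive functions. However, it does not say how much is predicted. Their criteria $\mathbf{DAp}^d$ do say this, by requiring the sets to reach density $d$ in the limit, but the authors observed that invariance is thereby lost. Indeed, the classes that separate the levels of their hierarchy are recodings of the class of all recursive functions, for which no positive density can be guaranteed.

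This leaves a basic question. Are there degrees of approximate success that survive every change of language, and if so, which?

We allow any computable translation of the data that can be computably undone. The *invariant density* $\delta(\mathcal C)$ is the density attainable for the class $\mathcal C$ whichever translation is used. Our results are as follows.

1. The range of $\delta$ is exactly $[0,1/2]\cup\{1\}$. Moreover $\delta(\mathcal C)=1$ iff $\mathcal C$ is behaviorally correctly identifiable (Theorem 6).
2. For classes of $\{0,1\}$-valued functions, a single translation is always the worst (Corollary 9).
3. There is a class with $\delta=1/2$ that no finite team of learners identifies (Theorem 15). So invariant approximation cannot be reduced to dividing the experiments among finitely many exact methods.
4. The continuum of values is caused by Fulk and Jain's requirement that progress be cumulative. Without it, classes of $\{0,1\}$-valued functions can only have the values $0$ and $1/n$. One class has value $1/2$ without the requirement and value $0$ with it (Theorem 17).

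Density criteria for a single final program were studied by Royer (1986) and by Smith and Velauthapillai (1986). Gao, Stephan and Zilles (2015) answered a question of Fulk and Jain by combining $\mathbf{Ap}$ with identification up to finitely many errors. The idea of testing a learnability result against all computable transformations belongs to robust learning (Fulk (2011), Jain, Smith and Wiehagen (2001)). There the transformations may destroy information, whereas ours are translations.

The closest numerical analogue is the $\Gamma$-value of a degree, which is the worst accuracy of computable approximation over the sets in the degree (Andrews, Cai, Diamondstone, Jockusch and Lempp (2016)). Its range is $\{0,1/2,1\}$ for Turing degrees (Monin (2018)) and $[0,1/2]\cup\{1\}$ for many-one degrees (Harrison-Trainor (2017)). These results concern individual nonrecursive sets, while every function to be learned here is recursive. Our gap above $1/2$ uses the majority vote familiar from that subject (Jockusch and Schupp (2012)).

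Our continuum below $1/2$ needs a different argument, because our translations include error-correcting codes, which are what Monin used to exclude intermediate values. It also contrasts with the discrete hierarchy of probabilistic identification in the limit (Pitt (1989); see Ambainis (2001) for other probabilistic hierarchies).

## 2 Notation

$N$ is the set of natural numbers, $\mathcal R$ is the class of total recursive functions, and $\varphi$ is an acceptable numbering. A *class* is a subset of $\mathcal R$. Functions, strings and classes are *binary* if they use only the values $0$ and $1$.

We write $f[n]$ for the string $f(0)\cdots f(n-1)$, and similarly $\sigma[n]$ for a string $\sigma$. The length of $\sigma$ is $|\sigma|$. The symbols $\preceq$ and $\prec$ denote prefix and proper prefix. The density of $A\subseteq N$ is
$$\mathbf d(A)=\liminf_{x\to\infty}\ \mathrm{card}(A\cap[0,x))/x .$$

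$\Omega$ is the space of infinite binary sequences, with the fair-coin measure $\mu$. Clopen subsets of $\Omega$ are given by finite lists of strings. A *general recursive operator* is a computable map from $N^N$ to $N^N$ that is defined on all total functions. An infimum over the empty class is taken to be $1$. Other terminology follows Rogers (1967).

## 3 Preliminaries

A *machine* $\mathbf M$ is a total recursive map from strings to programs.

**Definition 1** (Barzdin (1974), Case and Smith (1983)) $\mathbf M$ $\mathbf{Bc}$-*identifies* $f$ iff $\varphi_{\mathbf M(f[n])}=f$ for almost all $n$. $\mathbf{Bc}$ consists of the classes whose members are all $\mathbf{Bc}$-identified by one machine.

We write $\mathbf{Team}_n$ for the collection of unions of $n$ classes in $\mathbf{Bc}$.

**Theorem 2** (Pitt (1989)) *Let $p>1/(n+1)$. If a probabilistic machine $\mathbf{Bc}$-identifies each member of $\mathcal C$ with probability at least $p$, then $\mathcal C\in\mathbf{Team}_n$.*

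**Definition 3** (Fulk and Jain (1994)) $\mathcal C\in\mathbf{DAp}^d$ iff there is a machine $\mathbf M$ such that, for each $f\in\mathcal C$, there are sets $S_0,S_1,\ldots$ with the following properties.

(i) $\varphi_{\mathbf M(f[n])}$ agrees with $f$ on $S_n$.

(ii) $S_n\subseteq S_{n+1}$.

(iii) $\bigcup_n S_n=N$.

(iv) $S_{n+1}-S_n$ is infinite for infinitely many $n$.

(v) $\lim_n\mathbf d(S_n)\ge d$.

Fulk and Jain proved that $\mathcal R\in\mathbf{DAp}^d$ iff $d=0$. It is convenient to work with the largest sets satisfying (i) and (ii). Put
$$S_n(\mathbf M,f)=\{x\mid(\forall m\ge n)[\varphi_{\mathbf M(f[m])}(x)=f(x)]\},\qquad \mathrm{dens}(\mathbf M,f)=\lim_n\mathbf d(S_n(\mathbf M,f)).$$

**Lemma 4** *$\mathcal C\in\mathbf{DAp}^d$ iff some $\mathbf M$ has $\mathrm{dens}(\mathbf M,f)\ge d$ for all $f\in\mathcal C$.*

PROOF. Conditions (i) and (ii) give $S_n\subseteq S_n(\mathbf M,f)$, which proves one direction. For the other, we may assume $d>0$. Correct each conjecture on the data already seen. The sets $S_n(\mathbf M,f)$ now exhaust $N$, and one of them is infinite. Inside it choose disjoint infinite sets $Z_0,Z_1,\ldots$ whose union has upper density $0$. The sets $S_n(\mathbf M,f)-\bigcup_{i\ge n}Z_i$ satisfy (i)–(v). □

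## 4 Invariant Density

**Definition 5** A general recursive operator $\Theta$ is a *recoding* of $\mathcal C$ iff some general recursive operator $\Psi$ satisfies $\Psi(\Theta(f))=f$ for all $f\in\mathcal C$. Put
$$D(\mathcal C)=\sup\{d\mid\mathcal C\in\mathbf{DAp}^d\},\qquad \delta(\mathcal C)=\inf\{D(\Theta(\mathcal C))\mid\Theta\text{ is a recoding of }\mathcal C\}.$$
We call $\delta(\mathcal C)$ the *invariant density* of $\mathcal C$.

The learner may depend on the recoding. Recodings compose, and $\Psi$ is a recoding of $\Theta(\mathcal C)$. Hence $\delta(\Theta(\mathcal C))=\delta(\mathcal C)$.

Recursive permutations of the experiments are recodings. So is the *history recoding* $H$, where $H(f)(x)$ is the code number of $f[x+1]$.

The following is our main theorem.

**Theorem 6**

(a) *For every class $\mathcal C$, $\delta(\mathcal C)>1/2$ iff $\delta(\mathcal C)=1$ iff $\mathcal C\in\mathbf{Bc}$.*

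(b) *For every real $d\in[0,1/2]$ there is a binary class $\mathcal C$ such that $\Theta(\mathcal C)\in\mathbf{DAp}^d$ for every recoding $\Theta$ of $\mathcal C$, while $H(\mathcal C)\notin\mathbf{DAp}^{d'}$ for every $d'>d$.*

*Thus the range of $\delta$ is $[0,1/2]\cup\{1\}$.*

Part (a) is proved in this section and part (b) in Section 6. We first replace the quantifier over recodings by a prediction problem.

**Definition 7** A *forecaster* is an oracle algorithm $P$. Given a string $\tau$, a *horizon* $L\ge|\tau|$ and an oracle $\omega\in\Omega$, it either diverges or outputs a string $P^\omega(\tau,L)$ of length $L$. For $\alpha\preceq\sigma$ let
$$X_P(\alpha,\sigma)=\{\omega\mid P^\omega(\tau,|\sigma|)=\sigma\text{ for all }\tau\text{ with }\alpha\preceq\tau\preceq\sigma\}.$$
Put
$$\mathrm{val}(P,f)=\sup_n\ \liminf_{L\to\infty}\ \mu(X_P(f[n],f[L])),\qquad F(\mathcal C)=\sup_P\ \inf_{f\in\mathcal C}\mathrm{val}(P,f).$$
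We say that $P$ *achieves* $d$ on $\mathcal C$ iff $\mathrm{val}(P,f)\ge d$ for all $f\in\mathcal C$.

The same random bits must give the right forecast at every time from $n$ to $L$. However, the set of successful bits may change with $L$. This is the essential difference from probabilistic identification.

The sets $X_P(\alpha,\sigma)$ are effectively open, uniformly in $\alpha$ and $\sigma$, and they grow as $\alpha$ grows. If $\sigma\ne\sigma'$ have the same length, and have a common prefix extending both $\alpha$ and $\alpha'$, then
$$X_P(\alpha,\sigma)\cap X_P(\alpha',\sigma')=\emptyset. \tag{1}$$

**Lemma 8**

(a) *For every machine $\mathbf M$ there is a forecaster $P$ with $\mathrm{val}(P,f)\ge\mathrm{dens}(\mathbf M,H(f))$ for all $f$.*

(b) *Let $\Theta$ be a recoding of a binary class $\mathcal C$. For every forecaster $P$ there is a machine $\mathbf M$ with $\mathrm{dens}(\mathbf M,\Theta(f))\ge\mathrm{val}(P,f)$ for all $f\in\mathcal C$.*

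PROOF. (a) On input $(f[m],L)$, read the first $L$ bits of $\omega$ as a number $x<2^L$. Run program $\mathbf M(H(f)[m])$ on $x$. Decode the result as a string and output its first $L$ entries, if it has that many. If $x\ge L$ and $x\in S_n(\mathbf M,H(f))$, then $\omega\in X_P(f[n],f[L])$. Since $L/2^L\to0$, the claim follows.

(b) The idea is to let the experiments in a short interval stand in for the random bits. There are too few experiments to represent every event. But $f$ is recursive, so it suffices to represent a slowly growing number of events.

Cut $N$ into consecutive intervals $I_0,I_1,\ldots$ with $\mathrm{card}(I_j)=j+1$. By compactness we can compute $L_j\ge j$ such that, for binary $g$, the string $g[L_j]$ determines $\Theta(g)$ on $I_j$. Write $\Theta(\sigma)(x)$ for the value so determined by $\sigma$.

Fix an effective list of all triples $(e,n,q)$ with $q\in(0,1)$ rational. For each $j$, dovetail a search over the first $k_j=\lfloor\log_4(j+1)\rfloor$ triples. *Accept* $(e,n,q)$, once only, when the following have been verified:

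- $n\le L_j$;
- $\sigma=\varphi_e[L_j]$ is defined and binary;
- a clopen set $Y\subseteq X_P(\sigma[n],\sigma)$ with $\mu(Y)\ge q$ has been found.

We assign a set $Y^*\subseteq I_j$ to each accepted triple. To do so, maintain a partition of $\Omega$ into nonempty clopen cells $A$, each paired with a set $B$, so that the sets $B$ partition $I_j$. A set $B$ may be empty. Begin with the pair $(\Omega,I_j)$.

When $Y$ arrives, split each cell $A$ that meets both $Y$ and its complement. Give $A\cap Y$ the first $\lfloor\mathrm{card}(B)\,\mu(A\cap Y)/\mu(A)\rfloor$ elements of $B$, and give $A-Y$ the rest. Let $Y^*$ be the union of the sets now paired with cells inside $Y$.

The successive cells associated with any $x\in I_j$ are nested and nonempty. So disjoint sets $Y$ receive disjoint sets $Y^*$. Each split adds at most $2$ to the total error $\sum|\mathrm{card}(B)-(j+1)\mu(A)|$, and there are fewer than $2^{k_j}$ splits. Hence
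$$\mathrm{card}(Y^*)\ge q(j+1)-2\sqrt{j+1}.$$

From $\Theta(f)[m]$, by running the inverse operator for $m$ steps, compute a prefix $\tau_m$ of $f$, with $|\tau_m|\to\infty$. Let $\mathbf M$ conjecture the following program. On input $x\in I_j$, it waits for the first triple accepted for $j$ such that $x\in Y^*$, $n\le|\tau_m|$, and $\sigma$ is comparable with $\tau_m$. It then outputs $\Theta(\sigma)(x)$.

Any two triples meeting these conditions have the same $\sigma$. Otherwise their sets $Y$ would be disjoint by (1), although $x$ lies in both sets $Y^*$.

Now let $f=\varphi_e\in\mathcal C$, and let $q$ be rational with $0<q<\mathrm{val}(P,f)$. For some $n$, the triple $(e,n,q)$ is accepted for almost all $j$. Once $|\tau_m|\ge n$, the conjecture is correct on all the corresponding sets $Y^*$. Their union has density at least $q$, because the size of $I_j$ is negligible compared with the total size of the earlier intervals. Thus $\mathrm{dens}(\mathbf M,\Theta(f))\ge q$. □

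Lemmas 4 and 8 give the following at once.

**Corollary 9** *Let $\mathcal C$ be binary. The following are equivalent: $H(\mathcal C)\in\mathbf{DAp}^d$; some forecaster achieves $d$ on $\mathcal C$; $\Theta(\mathcal C)\in\mathbf{DAp}^d$ for every recoding $\Theta$ of $\mathcal C$. In particular,*
$$\delta(\mathcal C)=D(H(\mathcal C))=F(\mathcal C).$$

PROOF OF THEOREM 6(a). Suppose $\mathcal C\in\mathbf{Bc}$. Then $\Theta(\mathcal C)\in\mathbf{Bc}$ for each recoding $\Theta$: decode growing prefixes of $f$, run the learner for $\mathcal C$, and apply $\Theta$ to its conjectures. Hence $\delta(\mathcal C)=1$.

Suppose $\delta(\mathcal C)>1/2$. By Lemma 8(a), some $P$ has $\mathrm{val}(P,f)>1/2$ for all $f\in\mathcal C$. On data $\tau$, conjecture the following program. Given $x$, it sets $L=\max(|\tau|,x+1)$, searches for $\sigma$ with $\mu\{\omega\mid P^\omega(\tau,L)=\sigma\}>1/2$, and outputs $\sigma(x)$. If $\tau$ is a sufficiently long prefix of $f\in\mathcal C$, then for every $L\ge|\tau|$ the unique such $\sigma$ is $f[L]$. So $\mathcal C\in\mathbf{Bc}$. □

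## 5 Classes That Are Easy in Small Groups

The main step is to construct finitely many classes such that any few can be forecast together, although the union of all of them is very hard.

**Theorem 10** *Let $K\ge1$ and let $\epsilon\in(0,1)$ be rational. There are a finite set $V$, with $\mathrm{card}(V)>K$, and binary classes $\mathcal A_v$ $(v\in V)$ with the following properties, where $\mathcal A_Q=\bigcup_{v\in Q}\mathcal A_v$.*

(a) *If $Q\subseteq V$ and $\mathrm{card}(Q)\le K$, then some forecaster achieves $1/2$ on $\mathcal A_Q$.*

(b) *$F(\mathcal A_V)\le\epsilon$.*

The proof occupies this section. The set $V$ will be the vertex set of an expander with no short cycles. Expansion gives a finite game that every forecaster loses, and the absence of short cycles gives the forecasters in (a). The game is in the spirit of the lower bounds for coloring forests on line (Bean (1976)). The contrast between local and global colorability goes back to Erdős (1959).

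### 5.1 A finite tournament

Put $\eta=\epsilon^2/2$, fix an integer $r>1/\eta$, and put $\lambda=\epsilon^2/(10r)$.

Lubotzky, Phillips and Sarnak (1988) showed that, for every prime $p\equiv1\pmod 4$, there are connected $(p+1)$-regular finite graphs of arbitrarily large girth whose adjacency eigenvalues other than $p+1$ have absolute value at most $2\sqrt p$. We may therefore fix a connected $\Delta$-regular graph $G$ such that:

- its vertex set is $V=\{1,\ldots,n\}$, with $n>\max(K,2r)$;
- its girth exceeds $2K$;
- its eigenvalues other than $\Delta$ have absolute value at most $\lambda\Delta$.

Let $E(T)$ count the ordered pairs of adjacent vertices in $T\subseteq V$. Splitting the characteristic vector of $T$ into a constant vector and a vector orthogonal to the constants gives the standard estimate (Alon and Chung (1988))
$$\left|E(T)-\Delta\,\mathrm{card}(T)^2/n\right|\le\lambda\Delta\,\mathrm{card}(T). \tag{2}$$
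Put $m=\lfloor n/r\rfloor$, so that $n/m\le2r$.

**Lemma 11** *Given $W\subseteq V$ of size $m$ and clopen sets $U_u$ $(u\in W)$, one can compute $v\in W$ with the following property. For every measurable $X$ disjoint from $U_v$ with $\mu(X)\ge\epsilon$, some neighbor $u\in W$ of $v$ has $\mu(X-U_u)\ge\eta$.*

PROOF. Suppose that every $v\in W$ has a counterexample $X_v$. For adjacent $u,v\in W$ we have $X_u\cap X_v\subseteq X_v-U_u$, so $\mu(X_u\cap X_v)<\eta$. Let $T_\omega=\{v\in W\mid\omega\in X_v\}$. Its average size is at least $\epsilon m$. By (2) and convexity,
$$\frac{\Delta\epsilon^2m^2}{n}-\lambda\Delta m\ \le\ \int E(T_\omega)\,d\mu\ \le\ \eta E(W)\ \le\ \eta\left(\frac{\Delta m^2}{n}+\lambda\Delta m\right).$$
Hence $\epsilon^2/2\le(1+\eta)\lambda n/m\le4\lambda r=2\epsilon^2/5$, a contradiction.

Whether a given $v$ has a counterexample is decidable. It is the solvability of a finite system of rational linear inequalities, whose unknowns are the measures of $X$ within the atoms generated by the sets $U_u$. □

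The *tournament* is played on the complete $m$-ary tree of height $r$. List its internal nodes as $p_1,\ldots,p_k$ in left-to-right postorder, so that $p_k$ is the root. During play each leaf receives a *label* in $V$, and each node receives a *survivor*, which is a leaf of its subtree. Each leaf also carries a clopen set, its *burden*, which is initially empty.

Labels are assigned by means of menus. The menu of the root is $V$. The menu of any other node is the menu of its parent, with the labels of the survivors of its left siblings removed. A leaf is labeled by the least element of its menu and is its own survivor. Menus are nonempty, since $n>r(m-1)$. The label of a node's survivor lies in that node's menu, so the survivors of siblings have distinct labels.

*Step $t$* of the tournament is as follows.

1. The survivors of the children of $p_t$ have a set $W$ of $m$ labels. Let $U_u$ be the burden of the one labeled $u$. Apply Lemma 11 to obtain $v_t\in W$. The survivor labeled $v_t$ is the *challenger* $\ell_t$.
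2. Wait for an *answer*, which is a clopen set $X_t$ disjoint from $U_{v_t}$ with $\mu(X_t)\ge\epsilon$.
3. Take the least neighbor $u\in W$ of $v_t$ with $\mu(X_t-U_u)\ge\eta$. The survivor labeled $u$ becomes the survivor of $p_t$, and $X_t$ is added to its burden.

The answers at steps $1,\ldots,t-1$ effectively determine $\ell_t$ and $v_t$. Two facts follow directly from the rules.

**(T1)** If $p_i$ lies strictly between $p_t$ and $\ell_t$, then $\ell_t$ is the survivor of $p_i$. Hence $\ell_t\ne\ell_i$, and $v_t$ is adjacent to $v_i$. At step $t$, the burden of $\ell_t$ is the union of the $X_i$ over these $i$.

**(T2)** The survivor of a node of height $j$ has a burden of measure at least $j\eta$. Since $r\eta>1$, step $k$ cannot be answered.

### 5.2 The construction

Let $P_0,P_1,\ldots$ be an effective list of all forecasters. We describe, uniformly in $e$, a construction against $P=P_e$. It plays many tournaments and takes its answers from $P$.

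The construction produces binary strings extending $0^e1$. A counter $h$, initially $e+1$, bounds the lengths of all strings produced so far. To *sprout from* $c$ is to produce the string $c0^h1$ and then set $h$ to its length. Thus each sprout is longer than every earlier string.

There are nested procedures $\mathrm{Level}(0),\ldots,\mathrm{Level}(k)$, and the construction consists of one call of $\mathrm{Level}(k)$. For $t\ge1$, an individual call of $\mathrm{Level}(t)$ is a *thread* for $p_t$. A thread has a fixed string, its *base*, and a growing string, its *tip*.

The procedures pass around *runs*. A run $\rho$ is a partly played tournament together with a string $\sigma_\rho(\ell)$ for each leaf $\ell$. When $\rho$ is created, exactly one thread for each $p_i$ is open. When $\rho$ is understood, we call this thread $\theta_i$, its base $b_i$, and its tip at that moment $c_i$.

**Level(0)**

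> For each leaf $\ell$, sprout from the tip of the open thread for the parent of $\ell$. Pad all these sprouts with zeros to the resulting length $h$. Create a new run $\rho$ with these strings as the $\sigma_\rho(\ell)$, and return it.

**Level($t$)**, for $1\le t\le k$

> Sprout from the tip of the open thread for the parent of $p_t$, or from $0^e1$ if $t=k$. The result is the base and the first tip of this thread. Start an empty waiting list. Dovetail steps 1 and 2 until step 2 succeeds.
>
> 1. Repeat the following forever. Call $\mathrm{Level}(t-1)$. If it returns a run $\rho$, compute the challenger $\ell_t$ and the label $v_t$ of $\rho$. Replace the tip by $\sigma_\rho(\ell_t)$, padded with zeros to the current length $h$. This new tip is the *move* of $\rho$ in this thread, and $v_t$ is the *label* of the move. Delete from the waiting list all runs whose move in this thread had a smaller label. Add $\rho$ to the list.
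>
> 2. Search for a run $\rho$ currently on the list and a clopen set $X\subseteq X_P(c_t,\sigma_\rho(\ell_t))$ with $\mu(X)\ge\epsilon$, where $c_t$ and $\ell_t$ refer to $\rho$. On success, close this thread and all calls inside it. Return $\rho$, with $X$ as its answer at step $t$.

The searches of all open threads are interleaved fairly. The other operations are finite and are carried out without interruption.

A thread makes no move while a call inside it is open. Consequently $\sigma_\rho(\ell)$ properly extends $c_i$ whenever $p_i$ is an ancestor of $\ell$. For the same reason, the tip of $\theta_t$ is still $c_t$ when $\rho$ is returned to it. So the tips of a thread $\theta$ increase. Write $g_\theta$ for their finite or infinite union, and $b_\theta$ for the base.

The set $X$ found in step 2 is a legal answer. Indeed, suppose $p_i$ lies strictly between $p_t$ and $\ell_t$. By (T1), $\sigma_\rho(\ell_t)$ and $\sigma_\rho(\ell_i)$ are distinct strings of the same length. Both extend $c_i$, which extends $c_t$. By (1), $X$ is disjoint from $X_i$. Thus $X$ is disjoint from the burden of $\ell_t$.

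PROOF OF THEOREM 10(b). By (T2), the call of $\mathrm{Level}(k)$ stays open forever. Let $t\ge1$ be least such that some thread $\theta$ for $p_t$ stays open forever. Every call made by $\theta$ ends. It must end by returning, since otherwise $\theta$ would be closed too. So $\theta$ makes infinitely many moves, and $f_e=g_\theta$ is a total recursive binary function.

Let the *type* of $f_e$ be the largest label used infinitely often by the moves of $\theta$. Define
$$\mathcal A_v=\{f_e\mid e\in N\text{ and }f_e\text{ has type }v\}.$$

Let $f_e$ have type $v$. After the last move of $\theta$ with a label above $v$, each run that moves in $\theta$ with label $v$ stays on the waiting list forever. Since step 2 never succeeds, each such run satisfies
$$\mu(X_P(c_t,\sigma_\rho(\ell_t)))\le\epsilon.$$
Both strings here are prefixes of $f_e$, and their lengths tend to infinity along these runs. Hence, for every $j$, infinitely many $L$ satisfy $\mu(X_P(f_e[j],f_e[L]))\le\epsilon$. So $\mathrm{val}(P_e,f_e)\le\epsilon$ for all $e$, and $F(\mathcal A_V)\le\epsilon$. □

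### 5.3 Forecasting a few types

Fix $e$. We first record how the strings of the construction are situated. Say that a thread $\theta$ *spans* $L$ iff $|b_\theta|<L\le|g_\theta|$. In that case its first move of length at least $L$ is said to *cross* $L$.

**Lemma 12**

(a) *For any run and any $j<i$, we have $|c_i|<|b_j|$.*

(b) *Suppose $\rho$ moves in $\theta_t$, and $\theta_s$ spans $L$ for some $s<t$. Then for $s<i\le t$, the thread $\theta_i$ spans $L$, and the move of $\rho$ in $\theta_i$ crosses $L$.*

(c) *If $c$ is a tip of $\theta$ and $b_\theta\prec b_{\theta'}\preceq c$, then $|g_{\theta'}|\le|c|$.*

(d) *Let $\gamma$ be the move of $\rho$ in $\theta_t$, and suppose $c_t\prec b_{\theta'}\preceq\gamma$. Then $b_i\preceq b_{\theta'}\preceq c_i$ for some $p_i$ strictly between $p_t$ and $\ell_t$.*

PROOF. (a) The tip $c_i$ already existed when $\theta_j$ was opened.

(b) By (a), $|c_i|<|b_s|<L$. The thread $\theta_s$ is closed when $\rho$ moves in $\theta_i$. That move has length $h\ge|g_{\theta_s}|\ge L$.

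(c) Comparing lengths shows that $\theta'$ was opened after $\theta$ and before the move $c$. So $\theta'$ is inside $\theta$ and was closed by the time of that move. At that time $|c|=h$.

(d) Starting at $c_t$, the string $\gamma$ proceeds by a block $0\cdots01$ to the base $b_i$ for the next internal node toward $\ell_t$. It continues to $c_i$, and so on. It ends with the sprout for $\ell_t$, followed by zeros. Every base ends in $1$. The sprout for $\ell_t$ is not a base, since different sprouts have different lengths. Only the stated positions remain. □

Fix $Q\subseteq V$ with $\mathrm{card}(Q)\le K$. The edges of $G$ with an endpoint in $Q$ form a forest, since a cycle of such edges would have length at most $2K$. Choose $\chi:V\to\{0,1\}$ taking different values at the ends of each such edge.

The *anchor* of a move is the last earlier move in the same thread with a larger label, or the base if there is none. A move $\gamma$ with anchor $\alpha$ is *$L$-active* iff its label is in $Q$ and $|\alpha|<L\le|\gamma|$. A thread is $L$-active iff it has an $L$-active move. Such a thread spans $L$.

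We give each thread $\theta$ spanning $L$ a color $\kappa(\theta,L)\in\{0,1\}$. Let $\rho$ be the run whose move crosses $L$ in $\theta$, with $\theta=\theta_t$. Let $s\le t$ be least such that $\theta_s$ spans $L$. If $s=t$, put $\kappa(\theta,L)=0$. Otherwise, let $\ell$ be the survivor of $p_s$ in $\rho$, let $u$ be its label, and put
$$z=\begin{cases}\kappa(\theta_s,L),&\text{if }g_{\theta_s}[L]\text{ is a prefix of }\sigma_\rho(\ell)000\cdots;\\ 1-\kappa(\theta_s,L),&\text{otherwise;}\end{cases}$$
$$\kappa(\theta_t,L)=z+\chi(u)+\chi(v_t)\pmod 2. \tag{3}$$

Thus the colors follow $\chi$, with a shift that accommodates the color already given to $\theta_s$. The color is computable when the crossing move is made, because $\theta_1,\ldots,\theta_{t-1}$ are closed by then. By Lemma 12(b), equation (3) also holds with $t$ replaced by any $i$ such that $s<i<t$, with the same $z$ and $u$.

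**Lemma 13** *Suppose $\theta$ spans $L$, $\theta'$ is $L$-active, $b_\theta\prec b_{\theta'}\preceq g_\theta$, and $g_\theta[L]\ne g_{\theta'}[L]$. Then $\kappa(\theta,L)\ne\kappa(\theta',L)$.*

PROOF. Take $\rho$, $t$ and $s$ as in the definition of $\kappa(\theta,L)$, and use induction on $t$. Since $|b_{\theta'}|<L$, the base $b_{\theta'}$ is a prefix of the crossing move. It is not a prefix of $c_t$, for otherwise Lemma 12(c) would give $|g_{\theta'}|\le|c_t|<L$. By Lemma 12(d),
$$b_i\preceq b_{\theta'}\preceq c_i$$
for some $p_i$ strictly between $p_t$ and $\ell_t$. By (T1), $\ell_t$ is the survivor of $p_i$. If $b_i=b_{\theta'}$, then $\theta'=\theta_i$, and hence $i\ge s$. So there are three cases.

*Case 1: $b_i\prec b_{\theta'}$.* By Lemma 12(c), $|c_i|\ge L$, so $\theta_i$ spans $L$. By Lemma 12(a), no $\theta_j$ with $j<i$ spans $L$. Thus $i=s$, $\ell=\ell_t$ and $u=v_t$. The string $c_s$ has length at least $L$ and is a common prefix of $g_{\theta_s}$, $\sigma_\rho(\ell_t)$ and $g_\theta$. Therefore $g_{\theta_s}[L]=g_\theta[L]$ and $\kappa(\theta,L)=z=\kappa(\theta_s,L)$. The induction hypothesis for $\theta_s$ and $\theta'$ gives the result.

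*Case 2: $\theta'=\theta_i$ and $i=s$.* Again $\ell=\ell_t$ and $u=v_t$. The first $L$ bits of $\sigma_\rho(\ell_t)000\cdots$ form $g_\theta[L]$, which differs from $g_{\theta_s}[L]$. So $\kappa(\theta,L)=z=1-\kappa(\theta',L)$.

*Case 3: $\theta'=\theta_i$ and $i>s$.* We claim that $v_i\in Q$. Take an $L$-active move of $\theta_i$, with label $w\in Q$. The move of $\rho$ crosses $L$ in $\theta_i$, so the active move is that move or a later one. If $w>v_i$, it would have deleted $\rho$ from the waiting list, whereas $\theta_i$ in fact returned $\rho$. If $w<v_i$, its anchor would extend the move of $\rho$ and so have length at least $L$. Hence $w=v_i$, which proves the claim.

By (T1), $v_i$ is adjacent to $v_t$, so $\chi(v_i)\ne\chi(v_t)$. Equation (3), for $i$ and for $t$, shows that the colors differ. □

PROOF OF THEOREM 10(a). Let $\tau$ extend $0^e1$, and let $L\ge|\tau|$. A *candidate* for $(\tau,L)$ is an $L$-active move $\gamma$ of construction $e$ whose anchor $\alpha$ satisfies $\alpha\preceq\tau\preceq\gamma$. Its color is $\kappa(\theta,L)$, where $\theta$ is its thread. We claim:
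$$\text{candidates for }(\tau,L)\text{ of the same color agree on their first }L\text{ bits.} \tag{4}$$
This is clear for candidates in one thread. For different threads, the two bases are distinct prefixes of $\tau$, so Lemma 13 applies.

Define a forecaster $P_Q$ as follows. On input $(\tau,L)$ it reads $e$ from $\tau$ and simulates construction $e$. It waits for a candidate $\gamma$ of color $\omega(0)$ and outputs $\gamma[L]$.

Suppose $f_e=g_\theta$ has type $v\in Q$. Almost all the moves of $\theta$ with label $v$ have the same anchor $\alpha$. Given $L>|\alpha|$, a sufficiently long one of these moves is a candidate for $(\tau,L)$ whenever $\alpha\preceq\tau\preceq f_e[L]$. By (4), every $\omega$ with $\omega(0)=\kappa(\theta,L)$ lies in $X_{P_Q}(\alpha,f_e[L])$. Hence $\mathrm{val}(P_Q,f_e)\ge1/2$. □

## 6 The Range of Invariant Density

We now interpolate between the two parts of Theorem 10.

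**Lemma 14**

(a) *Suppose $j+1$ classes are given, and the union of any $j$ of them has $F\ge a$. Then the union of all of them has $F\ge aj/(j+1)$.*

(b) *Suppose $\mathcal C_0,\mathcal C_1,\ldots$ are binary classes, on each of which some forecaster achieves $d$. Then there is a binary class $\mathcal C$ on which some forecaster achieves $d$, such that $F(\mathcal C)\le\inf_iF(\mathcal C_i)$. Moreover, if $\mathcal C\in\mathbf{Team}_n$, then every $\mathcal C_i\in\mathbf{Team}_n$.*

PROOF. (a) Let $a'<a$. For each of the $j+1$ smaller unions, choose a forecaster achieving $a'$ on it. Use the even bits of $\omega$ to select one of these forecasters uniformly, in a way that does not depend on the input. Run it on the odd bits. The measure of the resulting success set is the average of the individual measures. Each function lies in at least $j$ of the smaller unions, so its value is at least $a'j/(j+1)$.

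(b) Let $P_{e_i}$ achieve $d$ on $\mathcal C_i$, and put $\mathcal C=\{0^{e_i}1f\mid i\in N,\ f\in\mathcal C_i\}$. A forecaster for $\mathcal C$ reads the index from the prefix and simulates that forecaster on the remaining data. The sequence $(e_i)$ need not be recursive. Conversely, a forecaster or team for $\mathcal C$ yields one for $\mathcal C_i$, by adding the fixed prefix to the data and removing it from the predictions. □

**Theorem 15** *There is a binary class $\mathcal C$ such that $\Theta(\mathcal C)\in\mathbf{DAp}^{1/2}$ for every recoding $\Theta$ of $\mathcal C$, but $\mathcal C\notin\mathbf{Team}_n$ for every $n$.*

PROOF. Fix $n\ge1$ and apply Theorem 10 with $K=n+1$ and $\epsilon<1/n$. Suppose that $\mathcal A_Q\in\mathbf{Team}_n$ for all $Q$ of size $j$, where $j\ge K$. For $Q$ of size $j+1$, pool the teams for its subsets of size $j$. Each function in $\mathcal A_Q$ is identified by at least $j$ of these $n(j+1)$ machines. Since $j>n$,
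$$\frac{j}{n(j+1)}>\frac1{n+1}.$$
Choosing one machine at random and applying Theorem 2 gives $\mathcal A_Q\in\mathbf{Team}_n$.

So if the supposition held for $j=K$, induction would give $\mathcal A_V\in\mathbf{Team}_n$. Forecasting with the conjectures of a random team member would then give $F(\mathcal A_V)\ge1/n>\epsilon$, a contradiction.

Thus for each $n$ there is a binary class outside $\mathbf{Team}_n$ on which a forecaster achieves $1/2$. Combine these classes by Lemma 14(b), and apply Corollary 9. □

By Theorem 2, this class cannot be $\mathbf{Bc}$-identified with any fixed positive probability either.

PROOF OF THEOREM 6(b). By Corollary 9, we need a binary class $\mathcal C$ with $F(\mathcal C)\le d$ on which some forecaster achieves $d$.

*Case 1: $d=1/2$.* Take the class of Theorem 15. It is not in $\mathbf{Bc}$, so $F(\mathcal C)=\delta(\mathcal C)\le1/2$ by Theorem 6(a).

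*Case 2: $d=0$.* Apply Lemma 14(b) to the classes $\mathcal A_V$ for a sequence of values of $\epsilon$ tending to $0$.

*Case 3: $0<d<1/2$.* Fix $K\ge1$ and apply Theorem 10 with $\epsilon<d$. For $K\le j\le\mathrm{card}(V)$ put
$$a_j=\min\{F(\mathcal A_Q)\mid Q\subseteq V,\ \mathrm{card}(Q)=j\}.$$
The first of these numbers is at least $1/2$, and the last is less than $d$. Let $j$ be largest with $a_j>d$. By Lemma 14(a), $a_j\,j/(j+1)\le a_{j+1}\le d$. So a class $\mathcal C_K$ attaining the minimum $a_j$ satisfies
$$d<F(\mathcal C_K)\le d\,(1+1/K).$$
In particular, some forecaster achieves $d$ on $\mathcal C_K$. Apply Lemma 14(b) to $\mathcal C_1,\mathcal C_2,\ldots$. □

## 7 Approximation without Cumulative Progress

Condition (ii) of Definition 3 makes success cumulative: an experiment counts only if all later conjectures predict it correctly. We now drop this requirement and score each conjecture on its own.

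**Definition 16** Put
$$\mathrm{acc}(\mathbf M,f)=\sup_{n\ge1}\ \inf_{m,x\ge n}\ \frac{\mathrm{card}(\{y<x\mid\varphi_{\mathbf M(f[m])}(y)=f(y)\})}{x},$$
$$\delta^*(\mathcal C)=\inf_\Theta\ \sup_{\mathbf M}\ \inf_{f\in\mathcal C}\mathrm{acc}(\mathbf M,\Theta(f)),$$
where $\Theta$ ranges over the recodings of $\mathcal C$.

We have $\mathrm{acc}\ge\mathrm{dens}$, and so $\delta^*\ge\delta$. The limit is taken in $m$ and $x$ jointly. Taking it in $x$ first would give every class the value $1$, by Harrington's theorem that one machine eventually outputs only finite variants of any recursive input function (Case and Smith (1983)).

**Theorem 17**

(a) *If $\mathcal C$ is binary, then $\delta^*(\mathcal C)\in\{0\}\cup\{1,1/2,1/3,\ldots\}$.*

(b) *There is a binary class $\mathcal C$ with $\delta^*(\mathcal C)=1/2$ and $\delta(\mathcal C)=0$.*

PROOF. Say that $\mathcal C$ has *width* $w$ iff there is an algorithm with the following properties. Given $\tau$ and $L\ge|\tau|$, it enumerates at most $w$ binary strings of length $L$. For each $f\in\mathcal C$, almost all $m$, and all $L\ge m$, the list for $(f[m],L)$ contains $f[L]$.

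(a) Suppose $\delta^*(\mathcal C)>1/(w+1)$. Take a machine with accuracy above $1/(w+1)$ on $H(\mathcal C)$, and form the forecaster in the proof of Lemma 8(a). List the binary strings that it outputs with probability above $1/(w+1)$. There are at most $w$ of them, and for large $m$ and all $L\ge m$ they include $f[L]$. So $\mathcal C$ has width $w$.

Now suppose $\mathcal C$ has width $w$, and let $\Theta$ be a recoding. Cut $N$ into blocks of $w$ consecutive numbers, and decode $\tau_m$ as in Lemma 8(b). For each block, compute an $L\ge|\tau_m|$ such that $L$ input bits determine $\Theta$ on the block. At the $i$-th element $x$ of the block, the conjecture outputs $\Theta(\sigma)(x)$, where $\sigma$ is the $i$-th string listed for $(\tau_m,L)$, if there is one. For large $m$, it is correct somewhere in every block. Hence $\delta^*(\mathcal C)\ge1/w$.

Thus $\delta^*(\mathcal C)$ never lies strictly between $1/(w+1)$ and $1/w$.

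(b) Apply Theorem 10 with $K=3$. For $\tau$ extending $0^e1$, list $\gamma[L]$ for every move $\gamma$ of construction $e$, of any label, whose anchor $\alpha$ satisfies $\alpha\preceq\tau\preceq\gamma$ and $|\alpha|<L\le|\gamma|$.

Suppose three such moves gave distinct strings, and let $Q$ be the set of their labels. For this $Q$ all three are candidates, and two have the same color. This contradicts (4). So the list has at most two members. As in the proof of Theorem 10(a), it contains $f_e[L]$ whenever $\tau$ is a sufficiently long prefix of $f_e$. Hence $\mathcal A_V$ has width $2$.

Do this for a sequence of values of $\epsilon$ tending to $0$. Prefix the functions of each resulting class by $0^a1$, where $a$ is an index of its listing algorithm, and let $\mathcal C$ be the union. Then $\mathcal C$ has width $2$ and $F(\mathcal C)=0$. Thus $\delta(\mathcal C)=0$ and $\delta^*(\mathcal C)\ge1/2$. If $\delta^*(\mathcal C)>1/2$, then $\mathcal C$ would have width $1$, and forecasting the single listed string would give $F(\mathcal C)=1$. □

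For this class, under every recoding, a learner can eventually keep each of its theories correct on half of the experiments. Yet under the history recoding, no learner can guarantee any positive density of experiments that stay correctly predicted.

## 8 Further Considerations and Open Problems

One might wish to admit only translations that are bijections of $N^N$. For binary classes this gives the same $\delta$. Let $\oplus$ be bitwise exclusive or, and put
$$J(f)(x)=f(x)\oplus\sum_{y<x}(f(y)\bmod2)\,2^{y+1}.$$
The operator $J$ preserves parities and is therefore its own inverse. For binary $f$ and given $x$, the value $J(f)(x)$ and the string $f[x+1]$ effectively determine each other. So $J$ can replace $H$ in Corollary 9 and Theorem 6(b).

Under $H$ and $J$, each experiment on a binary function has finitely many possible outcomes, but their number grows with the experiment. We do not know the range of $\delta$ when the recoded functions must also be binary. Nor do we know whether $H$ is the hardest recoding for classes of unbounded functions.

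Finally, robust learning suggests taking the infimum over all general recursive operators, including those that lose information. It remains open whether every value in $[0,1/2]$ then occurs.
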